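# Sharp limits of adaptive density estimation with Dirichlet mixtures under weak dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Dirichlet and finite location mixtures of product normal kernels on $\mathbb R^d$ when the usual likelihood is applied to identically distributed but dependent observations. The base measure is normal, the $a$-th powers of the inverse bandwidths have gamma priors, and the true density has exponential tails and a locally regular logarithm. The sample obeys a Bernstein-type inequality, as do sequences with finite dependence range and stationary Markov chains with a spectral gap. We show that an explicit statistic of near ties governs the posterior. Below a threshold, the posterior contracts at the rate given by prior concentration, as for independent data. Above it, the posterior concentrates on densities asymptotically singular to the truth. For the Dirichlet mixture with $a=d$, the adaptive, nearly minimax rate holds for all such chains and for dependence of range $o(\log n/\log\log n)$, and this order is sharp. For $a<d$, consistency can fail for a uniformly ergodic chain. For $a<d-1$, even weak consistency can fail, in a coordinate whose observations are independent.

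## 1 Introduction

Dirichlet mixtures of normal kernels ([13]) are a standard tool of Bayesian density estimation. Their consistency was proved in [7], and rates at twice differentiable densities were obtained in [9]. Adaptation to unknown smoothness was established in [12] for finite mixtures on the line. Shen and Ghosal [16] treated Dirichlet and finite mixtures of product kernels on $\mathbb R^d$, and the work was developed further in [17]. For suitable bandwidth priors, the rate at a $\beta$-smooth density is $n^{-\beta/(2\beta+d)}$ up to a logarithmic factor.

The exponent is minimax, so there is more room for improvement in the assumptions than in the rate. Recently the theorem was extended to data missing at random ([4]), and tail conditions on the prior were shown to be unnecessary for consistency in conjugate univariate models ([1]). All these results assume independent observations. Rates for dependent data are available when the joint law is modeled ([8], [19]), and a general theory of convergence under misspecification is given in [15]. We know of no adaptive rate for the ordinary Dirichlet mixture posterior applied to a time series, to repeated measurements or to the output of a sampler.

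The usual proof does not extend to such data. It discards the complement of a sieve by using that the likelihood ratio has expectation at most one, and this fails even for 1-dependent sequences.

In this paper, we determine how far independence can be relaxed for the two priors of [16]. Among samples satisfying a Bernstein-type inequality, we find a sharp threshold between contraction at the rate for independent data and complete inconsistency. The criterion depends on the sample only through its covering numbers by small boxes. Two prior constants that look harmless in [16] turn out to be decisive: the exponent of the bandwidth prior at zero, and the power of the logarithm in the prior on the number of components. We also find the order of the longest dependence range that the adaptive Dirichlet mixture tolerates. Finally, we show that the product kernel can make the posterior weakly inconsistent.

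Inconsistency through densities that track the data goes back to [2], where the prior was built for that purpose. Ties are known to make cross-validated bandwidths degenerate ([18], Section 3.4), and repeated observations can destroy the existence of parametric posteriors ([5]). Here the priors are standard and proper, and the negative result has a matching positive one. The main tool for the latter is a likelihood ratio bound for $k$-component mixtures of order $k\log\log n$, times a dependence factor. The familiar order $k\log n$ does not suffice, because it equals the order of the penalty imposed by the Dirichlet process.

Section 2 fixes the notation and assumptions, and Section 3 states the results. Section 4 contains two likelihood bounds, from which the theorems are derived in Section 5. The technical proofs are collected in the Appendix.

## 2 Notations and assumptions

### 2.1 Notations

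Each of the observations $X_1,\dots,X_n\in\mathbb R^d$ has law $P_0$ with density $f_0$. Their joint law may change with $n$. We write $\ell=\log n$ and $\nu_n(g)=\sum_i g(X_i)-nP_0g$. A set $B$ has Lebesgue measure $|B|$ and contains $n_B$ observations. The Hellinger distance is $d_H(p,q)=\|\sqrt p-\sqrt q\|_2$.

For $\sigma\in(0,\infty)^d$, let $\phi_\sigma$ be the centered normal density with covariance matrix $\mathrm{diag}(\sigma_j^2)$, and let $p_{F,\sigma}=\int\phi_\sigma(\cdot-\mu)\,dF(\mu)$. Put

$$v(\sigma)=\prod_{j=1}^d\sigma_j,\qquad V(\sigma)=\prod_{j=1}^d\max(1,1/\sigma_j),$$

so that $\phi_\sigma\le 1/v(\sigma)\le V(\sigma)$. We often abbreviate $p_{F,\sigma}$ and $V(\sigma)$ to $p$ and $V$. Let $N_n(\sigma)$ be the least number of translates of $\prod_j[0,\sigma_j]$ that cover the sample.

Positive constants $c,C$ may change from line to line. Inequalities are asserted for large $n$, and "with high probability" means with probability tending to one.

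### 2.2 Assumptions on the observations

- **(A1) Tail decay:** $f_0(x)\le C\exp(-\tau_1\|x\|^{\tau_2})$ for all $x$, where $\tau_1,\tau_2>0$.

- **(A2) Local regularity:** $f_0$ is positive and, for some $\tau_3>0$, $|\log f_0(x)-\log f_0(y)|\le1$ whenever $\|x-y\|\le(2+\|x\|)^{-\tau_3}$.

- **(A3) Weak dependence:** There are numbers $m_n\ge1$, bounded by a power of $\ell$, such that every measurable $g$ with $|g|\le(\log\ell)^2$ satisfies
$$\log \mathrm E\exp\{\nu_n(g)/m_n\}\le (n/m_n)\,P_0(e^{|g|}-1-|g|).$$

Conditions (A1) and (A2) follow from Conditions (C1) and (C4) of [16].

**Remark 1** An $m$-dependent sample splits into $m+1$ subsamples, each made of independent variables. By Hölder's inequality it satisfies the bound in (A3) with $m_n=m+1$.

A stationary Markov chain has a *spectral gap* if its transition operator has norm less than one on the centered functions in $L_2(P_0)$. For such a chain, Theorem 1.1 of [11] gives constants $c,C$ with $\log\mathrm Ee^{\nu_n(g)}\le CnP_0g^2$ whenever $|g|\le c$. Hence (A3) holds with $m_n=(\log\ell)^3$.

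## 3 Main results

Fix $a\ge1$, $M>0$ and a nondegenerate normal law $\bar\alpha$ with diagonal covariance matrix. The prior $\Pi$ is as follows.

- The variables $\sigma_1^{-a},\dots,\sigma_d^{-a}$ are i.i.d. gamma and independent of $F$.

- *Dirichlet mixture:* $F$ is a Dirichlet process with base measure $M\bar\alpha$. In this case we put $\psi(k)=\log k$.

- *Finite mixture:* alternatively, $F$ has $K$ atoms drawn independently from $\bar\alpha$, with independent Dirichlet$(M,\dots,M)$ weights. Here $-\log\Pi(K=k)\sim k\psi(k)$ as $k\to\infty$, where $\psi(k)=b(\log k)^\gamma$ and $b,\gamma>0$.

The constants $a$ and $\gamma$ correspond to $a_3$ and $c_3$ in [16]. Inverse gamma priors on the standard deviations and on the variances give $a=1$ and $a=2$. We write $\psi_n=\psi(n)$. The posterior is always computed as if the data were independent:

$$\Pi(\mathcal B\mid X)=\frac{I(\mathcal B)}{I},\qquad I(\mathcal B)=\int_{\mathcal B}\prod_{i=1}^np_{F,\sigma}(X_i)\,d\Pi(F,\sigma),$$

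where $I$ is the integral over the whole space. We say that the posterior *collapses* if $\Pi(\|p-f_0\|_1>2-\zeta\mid X)\to1$ in probability for every $\zeta>0$.

A *prior concentration rate* is a sequence $\epsilon_n\to0$ such that $n\epsilon_n^2\ge n^c$ for some $c>0$ and

$$\Pi\{P_0\log(f_0/p)\le\epsilon_n^2,\ P_0\log^2(f_0/p)\le\epsilon_n^2\}\ge e^{-n\epsilon_n^2}.\tag{3.1}$$

Throughout, $\epsilon_n$ denotes such a sequence.

To give an explicit rate, let $r_\beta$ be the largest integer less than $\beta$. Call $f_0$ *$\beta$-regular* if it satisfies (A1), (A2) and, for some function $L$ and some $\tau_0,\varepsilon>0$,

$$|D^kf_0(x+y)-D^kf_0(x)|\le L(x)e^{\tau_0\|y\|^2}\|y\|^{\beta-r_\beta}\qquad(|k|=r_\beta),$$

$$P_0(L/f_0)^{(2\beta+\varepsilon)/\beta}<\infty,\qquad P_0(|D^kf_0|/f_0)^{(2\beta+\varepsilon)/|k|}<\infty\qquad(1\le|k|\le r_\beta).$$

By Theorem 4 of [17], whose constant $\kappa$ is our $a$, the Dirichlet mixture then satisfies (3.1) with

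$$\epsilon_n=n^{-\beta/(2\beta+\max(d,a))}(\log n)^t\tag{3.2}$$

for some constant $t$. This is the adaptive, nearly minimax rate when $a\le d$.

We now define the statistic that governs the posterior. Let

$$T_n=\{\sigma:\ \min_j\sigma_j\ge n^{-1/a},\ nv(\sigma)\le\ell^{-3d}\},$$

$$\Lambda_n(\sigma)=\frac{n-N_n(\sigma)}{N_n(\sigma)}\log\frac1{nv(\sigma)},\qquad\Lambda_n=\sup_{\sigma\in T_n}\Lambda_n(\sigma),$$

with $\Lambda_n=0$ if $T_n$ is empty. Roughly, $\Lambda_n(\sigma)$ is the gain per component from placing a spike on each box of a covering, and $\psi_n$ is the prior cost of a component.

**Theorem 1** *Assume (A1)–(A3) with $m_n\log\log n=o(\psi_n)$, and fix $\zeta\in(0,1)$. For either prior, the following limits hold in probability.*

*(i) For every prior concentration rate $\epsilon_n$,*
$$1\{\Lambda_n\le(1-\zeta)\psi_n\}\ \Pi(d_H(p,f_0)>12\epsilon_n\mid X)\to0.$$

*(ii) On the other side of the threshold,*
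$$1\{\Lambda_n\ge(1+\zeta)\psi_n\}\ \Pi(\|p-f_0\|_1\le2-\zeta\mid X)\to0.$$
*For the Dirichlet mixture, the posterior mean $\hat f_n$ also satisfies $1\{\Lambda_n\ge(1+\zeta)\psi_n\}(2-\|\hat f_n-f_0\|_1)\to0$.*

The theorem leaves only the critical case $\Lambda_n\sim\psi_n$ undecided. Its condition on $m_n$ holds for every fixed dependence range and for every stationary chain with a spectral gap.

**Corollary 1** *Under the assumptions of Theorem 1, the posterior contracts at rate $\epsilon_n$ in each of the following cases:*

*(a) the variables $X_i$ have uniformly bounded conditional densities given $X_1,\dots,X_{i-1}$;*

*(b) $a\ge d$;*

*(c) the prior is a finite mixture with $\gamma>1$, and $m_n=o(\ell^{\gamma-1})$.*

*In particular, the Dirichlet mixture with $a=d$ attains the rate $n^{-\beta/(2\beta+d)}(\log n)^t$ for every $\beta>0$ and every stationary chain with a spectral gap and a $\beta$-regular marginal density.*

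For $a<d$ and $\gamma\le1$, a spectral gap is not enough. Consider the following condition.

- **(A4)** Given $X_1,\dots,X_{i-1}$, the law of $X_i$ restricted to the complement of these points has a density bounded by a fixed constant.

**Corollary 2** *Let the assumptions of Theorem 1 and (A4) hold, and let $a<d$. Suppose that the number of distinct observations, divided by $n$, tends in probability to $1-\rho$, where $0<\rho<1$.*

*The Dirichlet mixture posterior contracts at rate $\epsilon_n$ if $\rho<a/d$ and collapses if $\rho>a/d$. For the finite mixture with $\gamma=1$, the same holds with threshold $ab/(d-a+ab)$. For $\gamma<1$, the posterior collapses for every $\rho$.*

For any $f_0$, an example is the uniformly ergodic chain that stays put with probability $\rho$ and otherwise draws afresh from $f_0$. More generally, the corollary covers stationary Metropolis–Hastings chains with a spectral gap and bounded proposal densities, with $\rho$ the rejection rate.

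The next theorem shows that the condition on $m_n$ in Theorem 1 cannot be weakened from $o(\psi_n)$ to $O(\psi_n)$.

**Theorem 2** *Consider the Dirichlet mixture with $a=d$, and let $f_0$ be $\beta$-regular.*

*(i) For every $m$-dependent sample with $m=o(\log n/\log\log n)$, the posterior contracts at rate $n^{-\beta/(2\beta+d)}(\log n)^t$.*

*(ii) For $m=\lceil3\log n/\log\log n\rceil$, there is an $m$-dependent sample with marginal density $f_0$ for which the posterior collapses.*

A collapsed posterior could still be correct in the weak topology. With a product kernel this too can fail. In the following example, each subject has $d-1$ fixed characteristics and one quantity measured $r$ times. No two observations are equal.

**Theorem 3** *Consider the Dirichlet mixture, and let $r$ be a positive integer with $(d-1)(1-1/r)>a$. Let $n$ be a multiple of $r$, and let the observations be $(U_s,Y_{s,l})\in\mathbb R^{d-1}\times\mathbb R$ for $s\le n/r$ and $l\le r$. Suppose that all coordinates of the $U_s$ and all the $Y_{s,l}$ are independent standard logistic variables. Then there are constants $c_0,t_0,\zeta_0>0$ such that, in probability,*

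$$\Pi(\sigma_d\ge c_0\mid X)\to1,\qquad \Pi\Big(\Big|\int\cos(t_0x_d)\,(p-f_0)(x)\,dx\Big|\ge\zeta_0\ \Big|\ X\Big)\to1.$$

Here $f_0$ is $\beta$-regular for every $\beta$, and the last coordinates form an i.i.d. sample. Nevertheless, their distribution is estimated inconsistently.

## 4 Likelihood bounds

We first fix some scales. Let $R$ be the power of two in $[\ell^{2/\tau_2},2\ell^{2/\tau_2})$ and let $Q=[-R,R)^d$, so that $nP_0(Q^c)\to0$. Put

$$\omega=\ell+\psi_n,\qquad\delta=e^{-\omega^2/2},\qquad s_n=(n\ell^2)^{-1/a},\qquad S_n=[s_n,ns_n^{-d}]^d.$$

By (A2), we can choose a power of two $\lambda$, of the order of a fixed power of $\ell$, such that

$$\lambda\ge8R\omega^3m_n,\qquad f_0(x)\le ef_0(y)\ \text{ if }x,y\in Q,\ \|x-y\|_\infty\le1/\lambda.\tag{4.1}$$

Following [14] and [16], we truncate the stick-breaking series of the Dirichlet process. Let $K$ be the first index at which the remaining mass is at most $e^{-\omega^2}$. Then $K-1$ is Poisson with mean $M\omega^2$. Hence, for both priors and every $c>0$,

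$$\Pi(K\ge k)\le\exp\{-(1-o(1))k\psi(k)\}\quad\text{uniformly in }k\ge n^c.\tag{4.2}$$

Let $F_K$ be the part of $F$ carried by its first $K$ atoms, and let $B(x,\sigma)=x+\prod_j[-2\omega\sigma_j,2\omega\sigma_j]$. If $\min_j\sigma_j\ge s_n$, then

$$p_{F,\sigma}(x)\le F_K(B(x,\sigma))/v(\sigma)+\delta.\tag{4.3}$$

The first bound concerns mixtures whose number of components is not much smaller than $V$.

**Proposition 1** *Assume (A1)–(A3). With high probability, for all powers of two $k\in[\lambda^{4d},2n\ell^2]$ and all $(F,\sigma)$ with $\sigma\in S_n$, $K\le k$ and $V(\sigma)\le\lambda^{5d}k$,*

$$\sum_{i=1}^n\log\frac{p_{F,\sigma}}{f_0}(X_i)\le-\frac n{32}\,d_H^2(p_{F,\sigma},f_0)+Cm_nk\log\log n.$$

Likelihood ratio inequalities of this form were derived from entropy bounds in [21] for independent data. Local entropy bounds for finite mixtures of a fixed kernel appear in [6]. Our bandwidths may vanish at different polynomial rates, and we obtain the local bound by counting sign patterns of polynomials.

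Call $\sigma\in S_n$ *narrow* if $V(\sigma)>n\lambda^{2d}$, and put $\sigma^*_j=\min(\lambda\sigma_j,2R)$. Since $v(\sigma^*)\le\lambda^d/V(\sigma)$ and $\lambda s_n\ge n^{-1/a}$, every narrow $\sigma$ has $\sigma^*\in T_n$.

**Proposition 2** *Under the assumptions of Theorem 1, the following hold with high probability, with $o(1)$ terms uniform in $\sigma$:*

$$\log\int\prod_ip_{F,\sigma}(X_i)\,d\Pi(F)\le N_n(\sigma^*)\{\Lambda_n-(1-o(1))\psi_n\}\quad\text{for all narrow }\sigma,\tag{4.4}$$

$$\log I\ge N_n(\sigma)\{\Lambda_n(\sigma)-(1+o(1))\psi_n\}\quad\text{for all }\sigma\in T_n.\tag{4.5}$$

## 5 Proof of Theorems

### 5.1 Some useful results

The following lemmas assume (A1)–(A3).

**Lemma 1** *Let $t>0$. If $|g|\le(\log\ell)^2$ and $P_0(e^{|g|}-1-|g|)\le s^2$, then*

$$\mathrm P\{\nu_n(g)>2s\sqrt{nm_nt}+2m_nt\}\le e^{-t}.\tag{5.1}$$

*For every bounded $g$,*

$$\mathrm P\{\nu_n(g)>2\sqrt{nm_nt\,P_0g^2}+2\|g\|_\infty m_nt\}\le e^{-t}.\tag{5.2}$$

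Let $\mathcal F_n$ be the set of $(F,\sigma)$ such that $\sigma\in S_n$, $K\le n\ell^2$, and either $\sigma$ is narrow or $V(\sigma)\le\lambda^{5d}K$.

**Lemma 2** *The following hold with high probability.*

*(a) The sample lies in $Q$, and $\sum_i(|\log f_0(X_i)|+\|X_i\|^2)\le\frac12n\log\ell$.*

*(b) Every dyadic box $B\subset Q$ with sides in $[s_n/2,1]$ has $n_B\le2nP_0(B)+\lambda$.*

*(c) For all $F$, all $\sigma$ with $\min_j\sigma_j\ge s_n$, and all sets $J$ of indices,*
$$\prod_{i\in J}p_{F,\sigma}(X_i)\le e^{Cn\log\ell}\,(1+V(\sigma)/n)^{\#J}.$$

*(d) $I(\mathcal F_n^c)\le4e^{-n\ell}$.*

When the sample lies in $Q$, reducing to $2R$ any larger coordinate of $\sigma\in T_n$ preserves $N_n(\sigma)$ and does not decrease $\Lambda_n(\sigma)$. We may therefore restrict $T_n$ to $\max_j\sigma_j\le2R$. Rounding each coordinate up to a power of two then gives a set $\mathcal T_n$ of $O(\ell^d)$ vectors $h$, each with $nv(h)\le2^d\ell^{-3d}$.

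**Lemma 3** *(a) With high probability, $N_n(\sigma)\ge n/(2^{d+1}m_n)$ for all $\sigma\in T_n$.*

*(b) If (A4) holds and $N$ is the number of distinct observations, then $N-O_P(n\ell^{-2})\le N_n(\sigma)\le N$ uniformly on $T_n$.*

Under the assumptions of Theorem 1, part (a) gives

$$n\log\ell=o(N_n(\sigma)\psi_n)\quad\text{uniformly on }T_n.\tag{5.3}$$

We also use the latent variables of [13]. Given $F$, draw $\theta_1,\dots,\theta_n$ independently from $F$. Their ties partition the indices into clusters. Under the prior, given this partition, the distinct values are i.i.d. from $\bar\alpha$. The joint posterior of $(F,\sigma,\theta)$ has density $\prod_i\phi_\sigma(X_i-\theta_i)/I$ with respect to the joint prior.

From now on we work on the high probability events of the lemmas and propositions.

### 5.2 Proof of Theorem 1 (Part I)

We prove assertion (i), starting with the denominator. Let $u(x)$ be the average of $\log(f_0/p)(x)$ under the prior conditioned on the set in (3.1). Then $P_0u\le\epsilon_n^2$ and $P_0u^2\le\epsilon_n^2$.

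Put $T=(n\epsilon_n^2)^{2/3}$ and $\tilde u=u1\{|u|\le T\}$. We have $P_0\tilde u\le\epsilon_n^2(1+1/T)$. The probability that $u(X_i)\ne\tilde u(X_i)$ for some $i$ is at most $n\epsilon_n^2/T^2\to0$. By (5.2) with $t=\ell$, $\nu_n(\tilde u)\le o(n\epsilon_n^2)$ with high probability. Thus $\sum_iu(X_i)\le2n\epsilon_n^2$, and Jensen's inequality and Lemma 2(a) give

$$I\ge e^{-3n\epsilon_n^2}\prod_if_0(X_i)\ge e^{-n\log\ell}.\tag{5.4}$$

By Lemma 2(d), $\mathcal F_n^c$ has vanishing posterior probability. If $\Lambda_n\le(1-\zeta)\psi_n$, then (4.4) and (5.3) give $I(\sigma\text{ narrow})\le e^{-2n\log\ell}$. So the narrow bandwidths have vanishing posterior probability too.

On the rest of $\mathcal F_n$ we have $V\le\lambda^{5d}K$. Let $k_0=(n\epsilon_n^2)^{1/2}$, and apply Proposition 1 with the least power of two $k\ge\max(K,k_0)$. Since $m_n\log\ell=o(\psi(k_0))$, (4.2) yields

$$\int\exp\{2Cm_n\max(K,k_0)\log\ell\}\,d\Pi\le e^{n\epsilon_n^2}+\sum_{k>k_0}e^{-k}\le2e^{n\epsilon_n^2}.$$

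By (5.4), the part of this set where $d_H(p,f_0)>12\epsilon_n$ has posterior probability at most $2\exp\{(4-144/32)n\epsilon_n^2\}\to0$. □

### 5.3 Proof of Theorem 1 (Part II)

Suppose that $\Lambda_n\ge(1+\zeta)\psi_n$. Choose $\sigma\in T_n$ with $\Lambda_n(\sigma)\ge(1+\zeta/2)\psi_n$. By (4.5) and Lemma 3(a),

$$\log I\ge cn\psi_n/m_n,\tag{5.5}$$

which is of larger order than $n\log\ell$. By Lemma 2(c), the bandwidths in $S_n$ that are not narrow contribute at most $e^{Cn\log\ell}$ to $I$. Hence the posterior concentrates on the points of $\mathcal F_n$ with narrow $\sigma$.

For such a point, (4.3) shows that $p\le\delta$ outside $K$ boxes $B(\mu,\sigma)$. Their intersections with $Q$ have total volume at most $K\lambda^d/V\le\ell^2\lambda^{-d}$. Therefore

$$1-\tfrac12\|p-f_0\|_1=\int\min(p,f_0)\le\|f_0\|_\infty\ell^2\lambda^{-d}+\delta|Q|+P_0(Q^c)\to0.$$

It remains to treat the posterior mean. If $\sigma\in S_n$ and $X_i\notin B(\theta_i,\sigma)$ for more than $n/\sqrt\ell$ indices, then $\prod_i\phi_\sigma(X_i-\theta_i)\le s_n^{-dn}e^{-2n\ell^{3/2}}\to0$. Since $I\ge1$, with posterior probability tending to one,

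$$X_i\in B(\theta_i,\sigma)\ \text{ for all but at most }n/\sqrt\ell\text{ indices}.\tag{5.6}$$

Let $W$ be the union of $Q^c$ and the boxes $X_i+\prod_j[-h_j,h_j]$, for $i\le n$ and $h\in\mathcal T_n$. Then $P_0(W)=O(\ell^{-2d})$. If $\sigma$ is narrow and $X_i\in B(\theta_i,\sigma)$, then $B(\theta_i,\sigma)\subset W$, because $\sigma^*\in T_n$. For the Dirichlet mixture,

$$\hat f_n\ge(n+M)^{-1}\sum_i\mathrm E\{\phi_\sigma(\cdot-\theta_i)\mid X\}.$$

Hence $\int_W\hat f_n\to1$. □

### 5.4 Proof of the Corollaries

If $a\ge d$, then $T_n$ is empty and $\Lambda_n=0$. In general, Lemma 3(a) gives $\Lambda_n\le Cm_n\ell$ with high probability. These facts prove cases (b) and (c) of Corollary 1.

If $a<d$, the maximum of $\log\{1/(nv(\sigma))\}$ over $T_n$ is $(d/a-1)\ell$. When (A4) holds and $N/n$ is bounded away from zero, Lemma 3(b) gives

$$\Lambda_n=\frac{n-N}N\Big(\frac da-1\Big)\ell+O_P(1/\ell).$$

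In case (a) of Corollary 1 we have $N=n$, so $\Lambda_n\to0$ in probability. In Corollary 2 we obtain $\Lambda_n/\ell\to\rho(d/a-1)/(1-\rho)$. Comparison with $\psi_n$ gives the stated thresholds. □

### 5.5 Proof of Theorem 2

Part (i) follows from Remark 1, Corollary 1(b) and (3.2).

For part (ii), draw $N=\lceil n/m\rceil$ independent points $Z_s$ from $f_0$. Repeat each $m$ times in succession and keep the first $n$ terms. Condition (A3) holds with $m_n=m$, so Lemma 2 applies.

*The denominator.* Let $n_s$ be the lengths of the runs. The partition into runs has prior probability

$$\frac{M^N\prod_s(n_s-1)!}{M(M+1)\cdots(M+n-1)}\ge(m/n)^ne^{-Cn}.$$

Require each $\sigma_j$ to lie in $[n^{-1/d},2n^{-1/d}]$, and the atom of run $s$ to lie within $n^{-1/d}$ of $Z_s$ in each coordinate. Since $\sum_s\|Z_s\|^2\le n$ with high probability, this has prior probability at least $n^{-N}e^{-Cn}$. It makes each kernel value at least $cn$. As $N\ell\le(1/3+o(1))n\log m$, we obtain

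$$I\ge m^nn^{-N}e^{-Cn}\ge m^{n/2}.\tag{5.7}$$

*The bandwidths.* Suppose that $V(\sigma)\le Nm^{1/4}$. There is a dyadic grid on $\mathbb R^d$ with sides at most $\min(\sigma_j,1)$ whose cells $B$ satisfy $2^{-d}\le Nm^{1/4}|B|\le1$. Only $O(\ell^d)$ grids arise.

For each grid, the number of pairs $Z_s,Z_{s'}$ sharing a cell has mean $o(N)$ and variance $O(N)$. By Chebyshev's inequality, with high probability $\sum_Bn_B^2\le3m^2N$ for all these grids.

The upper Riemann sums of the normal density give $\sum_B|B|\sup_Bp\le2^d$. Let $B_i$ be the cell of $X_i$. Applying the arithmetic-geometric mean inequality to the numbers $p(X_i)/n_{B_i}$ and to the numbers $n_{B_i}$, we find

$$\prod_ip(X_i)\le\Big(\frac{2^d}{n|B|}\cdot\frac{\sum_Bn_B^2}n\Big)^n\le(Cm^{1/4})^n.$$

By (5.7) and Lemma 2(d), the posterior concentrates on $\sigma\in S_n$ with $V(\sigma)>Nm^{1/4}$.

*The atoms.* Put $D=\log\ell$ and fix $\zeta>0$. We have

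$$\phi_\sigma(z)=2^d\phi_{2\sigma}(z)\exp\Big(-\frac38\sum_jz_j^2/\sigma_j^2\Big).$$

Since $a=d$, $V\le n\ell^2$ on $S_n$. Consider the event that $\sigma\in S_n$ and at least $\zeta n$ indices satisfy $\max_j|X_{ij}-\theta_{ij}|/\sigma_j>D$. By Lemma 2(c) applied to $2\sigma$, it contributes at most $\exp(Cn\log\ell-3\zeta nD^2/8)\to0$ to $I$.

Let $W_\sigma=\bigcup_s(Z_s+\prod_j[-2D\sigma_j,2D\sigma_j])$. Given $(\sigma,\theta,X)$, the mean of $F$ is $(M\bar\alpha+\sum_i\delta_{\theta_i})/(M+n)$. As $\zeta$ is arbitrary, the posterior expectation of $\int_{W_\sigma}p_{F,\sigma}$ tends to one. On the other hand, if $V(\sigma)>Nm^{1/4}$, then

$$P_0(W_\sigma)\le\|f_0\|_\infty(4D)^dm^{-1/4}+P_0(\|x\|_\infty>D)\to0.$$

Thus the posterior collapses. □

### 5.6 Proof of Theorem 3

Ordered by subject, the sample satisfies (A3) with $m_n=r$. For $\sigma=(n^{-1/a},\dots,n^{-1/a},2R)\in T_n$ we have $N_n(\sigma)\le n/r$. Hence

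$$\Lambda_n/\ell\ge(r-1)\{(d-1)/a-1\}-o(1),$$

and the constant on the right exceeds one. By Section 5.3, $\log I\ge c_1n\ell$ for some $c_1>0$, and the posterior concentrates on the event that $\sigma$ is narrow and (5.6) holds.

For $\sigma\in S_n$, integrating out the atom of a cluster of size $k$ gives a factor at most $Cs_n^{-d(k-1)}$. Partitions with more than $(1-\zeta)n$ clusters therefore contribute at most $C^ns_n^{-d\zeta n}$ to $I$. We fix $\zeta$ so small that this is at most $e^{c_1n\ell/2}$. These partitions then have vanishing posterior probability.

Observations on different subjects are independent. Consider pairs of such observations that differ by at most $h_j$ in every coordinate $j$, for some $h\in\mathcal T_n$. Their expected number is $O(n\ell^{-2d})$. Delete the members of these pairs and the exceptions to (5.6), which removes $o_P(n)$ observations.

Among the remaining observations, every cluster lies within one subject, and there are at most $(1-\zeta)n$ clusters. So, with posterior probability tending to one, at least $\zeta n/(2r)$ subjects have two measurements in a common cluster. Fix a partition with this property.

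By the law of large numbers, there is $c_2>0$ such that, with high probability, fewer than $\zeta n/(4r)$ subjects have two measurements within $c_2$ of each other. Whatever the values of the atoms, it follows that

$$\sum_i(X_{id}-\theta_{id})^2\ge c_3n,\qquad c_3=\zeta c_2^2/(8r).$$

The kernel, the base measure and the bandwidth prior are all products. Given the partition, the posterior of $\sigma_d$ is therefore its prior reweighted by the prior expectation of $\prod_i\phi_{\sigma_d}(X_{id}-\theta_{id})$.

This weight is at most $\{\sigma_d^{-1}\exp(-c_3/(2\sigma_d^2))\}^n$. For $\sigma_d\in[1,2]$ it is at least $e^{-Cn}$ with high probability, as is seen by restricting the last coordinates of the atoms to $[-1,1]$. For a sufficiently small constant $c_0$, the weight on $(0,c_0)$ is below $e^{-2Cn}$. This proves the first assertion.

If $\sigma_d\ge c_0$, then $|\int\cos(tx_d)p(x)\,dx|\le e^{-c_0^2t^2/2}$. The same integral for $f_0$ equals $\pi t/\sinh(\pi t)$, which is strictly larger for a sufficiently large $t=t_0$. □

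## 6 Appendix

**Proof of Lemma 1** For $0<z\le1$ and $y\ge0$, we have $e^{zy}-1-zy\le z^2(e^y-1-y)$. Applying (A3) to $zg$ gives

$$\mathrm P\{\nu_n(g)>zns^2+m_nt/z\}\le e^{-t}.$$

The choice $z=\min\{1,(m_nt/(ns^2))^{1/2}\}$ proves (5.1). For (5.2), apply (5.1) to $g/\|g\|_\infty$ and use $e^y-1-y\le y^2$ on $[0,1]$. □

**Proof of Lemma 2** Part (a) follows from a union bound and Markov's inequality, since (A1) makes $|\log f_0|$ and $\|x\|^2$ integrable under $P_0$.

The number of boxes in (b) is polynomial in $n$. By (5.2) with $t=C\ell$, with high probability all of them satisfy $n_B\le2nP_0(B)+3Cm_n\ell$. This proves (b).

Let $\min_j\sigma_j\ge s_n$. Any set $B(\mu,\sigma)\cap Q$ is covered by at most $(\lambda/\ell)^d$ dyadic boxes with sides in $(\min(\sigma_j,1)/2,\min(\sigma_j,1)]$. By (b),

$$n_{B(\mu,\sigma)}\le\lambda^d(n/V+\lambda).\tag{6.1}$$

Consequently

$$\sum_ip(X_i)\le\sup_\mu\sum_i\phi_\sigma(X_i-\mu)\le\lambda^{d+2}(n+V).$$

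Part (c) follows from the arithmetic-geometric mean inequality and $(n/\#J)^{\#J}\le e^n$.

For (d), we divide $\mathcal F_n^c$ into four sets and show that each contributes at most $e^{-n\ell}$.

1. The set $\min_j\sigma_j<s_n$ contributes at most $C\sum_{k\ge0}(2^{k+1}/s_n)^{dn}\exp(-c2^{ka}n\ell^2)$.

2. If $\min_j\sigma_j\ge s_n$ and $\max_j\sigma_j>ns_n^{-d}$, then $p\le1/n$.

3. The set where $\sigma\in S_n$ and $K>n\ell^2$ contributes at most $s_n^{-dn}e^{-n\ell^2}$, by (4.2).

4. Suppose that $\sigma\in S_n$ and $\lambda^{5d}K<V\le n\lambda^{2d}$. By (6.1), the boxes around the first $K$ atoms contain at most $n(\lambda^{-4d}+\lambda^{1-2d})\le n/2$ observations. By (4.3), the likelihood is at most $s_n^{-dn}\delta^{n/2}$. □

**Proof of Lemma 3** (a) Fix $h\in\mathcal T_n$ and divide $Q$ into cells with sides $h_j$. Each cell has probability at most $1/(n\ell)$. Merge the cells into at most $n\ell+1$ groups, each of probability at most $2/(n\ell)$.

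Put $N_0=\lfloor n/(2m_n)\rfloor$ and $u=\log(n\ell/N_0)$, so that $u\to\infty$ and $u=O(\log\ell)$. A union $U$ of $N_0$ groups has $e^uP_0(U)\le2$. Condition (A3) with $g=u1_U$ gives

$$\mathrm P(n_U=n)\le\exp\{-(u-2)n/m_n\}.$$

There are at most $\exp\{(u+2)n/(2m_n)\}$ such unions. So, with high probability, more than $N_0$ cells are occupied for every $h\in\mathcal T_n$. A box with sides $\sigma_j\le h_j$ meets at most $2^d$ cells, which proves (a).

(b) The upper bound is clear. Call an index $i$ crowded if $X_i$ is a new value and, for some $h\in\mathcal T_n$, it differs from an earlier observation by at most $h_j$ in every coordinate $j$. By (A4), the expected number of crowded indices is at most $Cn^2\sum_hv(h)=O(n\ell^{-2d})$. No box with sides $\sigma\in T_n$ contains two new values whose indices are both uncrowded. □

**Proof of Proposition 2** *Upper bound.* Let $\sigma$ be narrow and put $N=N_n(\sigma^*)$. Take a maximal set of observations whose boxes $B_i=B(X_i,\sigma)$ are disjoint. Doubling these boxes and intersecting them with $Q$ covers the sample by boxes with sides at most $\sigma_j^*$. So we can select a set $J$ of exactly $N$ indices with disjoint boxes.

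The locations of the atoms are independent of the weights and of $K$. Disjoint boxes require different atoms. Hence, for $J'\subset J$,

$$\int\prod_{i\in J'}F_K(B_i)\,d\Pi(F)\le\Pi(K\ge\#J')\prod_{i\in J'}\bar\alpha(B_i).$$

Moreover $\bar\alpha(B_i)\le C\omega^dv(\sigma)$. Expanding the product of the bounds (4.3) gives

$$\int\prod_{i\in J}p(X_i)\,d\Pi(F)\le(C\omega^d)^N\max_{0\le k\le N}\delta^{N-k}\,\Pi(K\ge k).$$

The maximum is at most $\exp\{-(1-o(1))N\psi_n\}$. For $k\le N/\ell$, this follows from $\delta\le e^{-\psi_n}$. For larger $k$ we also use (4.2), noting that $\psi(k)\sim\psi_n$ by Lemma 3(a).

By Lemma 2(c) and $V\le\lambda^d/v(\sigma^*)$, the other observations contribute at most

$$e^{Cn\log\ell}\{nv(\sigma^*)\}^{-(n-N)}\le\exp(Cn\log\ell+N\Lambda_n),$$

uniformly in $F$. Now (5.3) gives (4.4).

*Lower bound.* Let $\sigma\in T_n$ with $\max_j\sigma_j\le2R$, and put $N=N_n(\sigma)$. A minimal covering yields a partition of the sample into $N$ nonempty blocks, each contained in a box with sides $\sigma_j$. The prior probability of this partition is at least

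$$n^{-(n-N)}\exp\{-(1+o(1))N\psi_n-Cn\}.\tag{6.2}$$

Indeed, for the Dirichlet process it is at least $M^N(M+n)^{-n}$. For the finite mixture it is at least $\Pi(K=N)\,N!\,M^N\{(M+1)n\}^{-n}$, and $N!\ge n^Ne^{-n}$.

Require the $j$th bandwidth to lie in $[\sigma_j,2\sigma_j]$ for each $j$. This has prior probability at least $e^{-Cn}$, because $n^{-1/a}\le\sigma_j\le2R$. Select one observation from each block, and require the atom of that block to be within $\min(\sigma_j,1)$ of it in coordinate $j$. By Lemma 2(a), this has probability at least $v(\sigma)^Ne^{-Cn\log\ell}$.

Each of the $n$ kernel values is then at least $c/v(\sigma)$. Multiplying these bounds by (6.2) and using (5.3) proves (4.5). □

**Proof of Proposition 1** We use Warren's theorem [20] in the form given in [10]:

> If $s\ge q$, then $s$ real polynomials of degree at most $D$ in $q$ variables realize at most $(8eDs/q)^q$ sign patterns in $\{-,0,+\}^s$.

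Fix $k$, and put

$$\eta=\frac k{n\lambda|Q|},\qquad w=f_0+\eta,\qquad g_p=\log\frac{p+w}{2w},\qquad\xi^2(p)=\int_Q(\sqrt p-\sqrt w)^2.$$

Averaging with the reference density is a standard device; see [3]. Note that $\eta\ge1/n$ and $\eta|Q|\le1$.

The nonnegative sum $\sum_i1_Q(X_i)\log(w/f_0)(X_i)$ has expectation at most $k/\lambda$. With high probability it is at most $k$ for all $O(\ell)$ values of $k$. Since $\log(p/w)\le2g_p$, we then have

$$\sum_i\log(p/f_0)(X_i)\le k+2\sum_ig_p(X_i).\tag{6.3}$$

*Step 1: a partition into few cells.* Let $\sigma_j^\circ$ be the power of two with $\sigma_j^\circ\le\sigma_j<2\sigma_j^\circ$. There are $O(\ell^d)$ possibilities for $\sigma^\circ$. Divide $Q$ into dyadic cells $A$ with sides $h_j=\min(1/\lambda,\lambda^{9d}\sigma_j^\circ)$.

There are at most $k/\lambda^2$ cells. If every side is $1/\lambda$, their number is at most $\lambda^{2d}$. Otherwise, each factor $2R/h_j$ is at most $\lambda^2\max(1,1/\sigma_j)$, and for one factor this bound improves by $\lambda^{-9d}$. Their number is then at most $\lambda^{-7d}V\le k\lambda^{-2d}$.

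In particular, $n\eta|A|\ge\lambda$. Put $w_A=\inf_Aw$. By (4.1) and Lemma 2(b),

$$w_A\le w\le ew_A\ \text{ on }A,\qquad n_A\le7n|A|w_A.\tag{6.4}$$

*Step 2: polynomial approximation.* Discard the atoms after the $K$th, and those outside $\prod_j[-R-4\omega\sigma_j^\circ,R+4\omega\sigma_j^\circ]$. Cover this region by grid boxes with sides $\sigma_j^\circ$. At most $\lambda^dV\le\lambda^{6d}k$ boxes are needed. Record the number of retained atoms in each box. The number of possible records is at most

$$\binom{\lambda^{6d}k+k}k\le e^{Ck\log\ell}.$$

Fix a record, and list the atoms in the order of their boxes. On a cell $A$, replace a kernel by zero if the box of its atom is more than $4\omega\sigma_j^\circ$ away from $A$ in some coordinate $j$. For every other kernel, the exponent $z=\sum_j(x_j-\mu_j)^2/(2\sigma_j^2)$ is at most $z_0=2d\lambda^{18d}$ on $A$. Replace $e^{-z}$ by the first $D_0=\lceil e^2z_0\rceil$ terms of its Taylor series. The error is at most $z_0^{D_0}/D_0!\le e^{-D_0}$.

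The resulting function $\tilde p$ satisfies $|p-\tilde p|\le\delta$ on $Q$. Put $D=4D_0+d+1$. On each cell, $\tilde p$ is a polynomial in $x$ of degree at most $D$. For fixed $x$, $\sigma^\circ$ and record, $\tilde p(x)$ is also a polynomial of degree at most $D$ in $q=(d+1)k+d$ variables, namely the weights, the locations and the $1/\sigma_j$.

Divide $A$ into $(4dD^2)^d$ congruent boxes by cutting each side into $4dD^2$ parts, and let $Z_A$ be the set of their centers. If $P$ is a polynomial of degree at most $D$, Markov's inequality for polynomials gives $\sup_A|\partial_jP|\le2D^2h_j^{-1}\sup_A|P|$. So $|P|\ge\frac12\sup_A|P|$ throughout one of the small boxes. Write $H=2(4dD^2)^d$, and let $\mathrm{av}_A$ denote the Lebesgue average over $A$. Then

$$\sup_A|P|\le2\max_{Z_A}|P|,\qquad\sup_A|P|\le H\,\mathrm{av}_A|P|,\qquad\#Z_A\le H.\tag{6.5}$$

Both $D$ and $H$ tend to infinity and are bounded by powers of $\ell$.

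*Step 3: the drift.* Put $y_A=\mathrm{av}_Ap/w_A$. Since $\delta$ is smaller than every negative power of $n$, (6.5) gives $\sup_Ap/w\le H(y_A+1)$. Call $A$ *high* if $y_A>H$, and *low* otherwise. On a high cell, (6.4) gives

$$\sum_{X_i\in A}g_p(X_i)\le7n|A|w_A\log(2y_A^2)\le\tfrac14n|A|w_Ay_A\le n\int_A\Big\{\frac{p-w}2-\frac{(\sqrt p-\sqrt w)^2}{16}\Big\}.$$

Let $U$ be the union of the low cells, and put $\bar p=(p+w)/2$. The inequalities $\log y\le2(\sqrt y-1)$ and $|\sqrt{\bar p}-\sqrt w|\ge|\sqrt p-\sqrt w|/4$ show that

$$wg_p\le\frac{p-w}2-\frac{(\sqrt p-\sqrt w)^2}{16}.$$

Also $f_0g_p\le wg_p+\eta$, because $g_p\ge-\log2$. Summing over all cells, we get

$$\sum_ig_p(X_i)\le\frac n2\int_Q(p-w)-\frac n{16}\xi^2(p)+k+\nu_n(g_p1_U).\tag{6.6}$$

*Step 4: local entropy.* For a low cell, let $\varrho_A$ be the least number in $\{2^j/n:j\ge0\}$ such that $\mathrm{av}_A(\sqrt p-\sqrt w)^2\le\varrho_A^2w_A$. Then $\varrho_A\le H$, so it takes $O(\ell)$ values.

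The *type* of $(F,\sigma)$ consists of $\sigma^\circ$, the record of Step 2, the set $U$ and the numbers $\varrho_A$. There are at most $e^{Ck\log\ell}$ types, and they do not depend on the data. For a given type, put $\varrho^2=\sum_{A\subset U}\varrho_A^2w_A|A|$. Every member of the type satisfies

$$\int_U(\sqrt p-\sqrt w)^2\le\varrho^2\le4\xi^2(p)+2n^{-2}.\tag{6.7}$$

On a low cell, the Cauchy–Schwarz inequality gives

$$\mathrm{av}_A|p-w|\le\{2(H+e)\}^{1/2}\varrho_Aw_A\le H\varrho_Aw_A/2.$$

By (6.5), any two members $p,p'$ of the type therefore satisfy

$$\sup_A|\tilde p-\tilde p'|\le2H^2\varrho_Aw_A.\tag{6.8}$$

For $0\le j\le j_n=\lceil\log_2n\rceil$, let $\Delta_{A,j}=2^{-j}\varrho_Aw_A/(4H)$. Partition the type into classes of level $j$ according to the integers

$$\lfloor\tilde p(x)/\Delta_{A,j}\rfloor,\qquad x\in Z_A,\ A\subset U.$$

These partitions are nested. By (6.8), the class is determined by the signs of at most $2^{j+4}H^4k$ polynomials of the form $\tilde p(x)-l\Delta_{A,j}$, with $l$ an integer. By Warren's theorem, the number of classes of level $j$ is at most

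$$\exp\{Ck(j+\log\ell)\}.\tag{6.9}$$

If $p$ and $p'$ share a class of level $j$, then (6.5) gives $|p-p'|\le2\Delta_{A,j}+2\delta\le4\Delta_{A,j}$ on each low cell. Since $|g_p-g_{p'}|\le|p-p'|/w$, it follows that

$$\|(g_p-g_{p'})1_U\|_\infty\le2^{-j},\qquad P_0\{(g_p-g_{p'})^21_U\}\le4^{-j}\varrho^2.\tag{6.10}$$

*Step 5: chaining.* Choose a representative of each class, and let $p_j$ represent the class of $p$ at level $j$. Let $t_j=C'k(j+\log\ell)$, with $C'$ sufficiently large.

On $U$ we have $|g_{p_0}|\le\log(2H^2)\le(\log\ell)^2$. If $g=\log\{(1+y^2)/2\}$ with $y\ge0$, then

$$e^{|g|/2}-1-|g|/2\le(e^{|g|/2}-1)^2\le(y-1)^2.$$

Taking $y=(p_0/w)^{1/2}$ and using (6.7), we may apply (5.1) to $g_{p_0}1_U/2$ with $s=\varrho$ and $t=t_0$.

To each increment $(g_{p_j}-g_{p_{j-1}})1_U$, apply (5.2) with $t=t_j$, using (6.10) at level $j-1$. By (6.9), these inequalities hold with high probability simultaneously for all $k$, types, levels and classes. The remainder $\nu_n((g_p-g_{p_{j_n}})1_U)$ is at most 2. Summing over the levels and using (6.7), we obtain

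$$\nu_n(g_p1_U)\le C\{\varrho\,(nm_nk\log\ell)^{1/2}+m_nk\log\ell\}\le\frac n{32}\xi^2(p)+Cm_nk\log\ell.\tag{6.11}$$

Finally,

$$\int_Q(p-w)\le P_0(Q^c)-\int_{Q^c}p,\qquad d_H^2(p,f_0)\le2\xi^2(p)+2\eta|Q|+\int_{Q^c}p+P_0(Q^c).$$

Since $n\eta|Q|\le k$ and $nP_0(Q^c)\to0$, combining these bounds with (6.3), (6.6) and (6.11) proves the proposition. □
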